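\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Po}{P_{\rm out}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bt}{{\boldsymbol{\theta}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
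\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Fundamental limits of cross-training between\\ shallow neural networks and their equivalent linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-layer network with $d$ inputs and $p$ hidden units is information-theoretically equivalent to a noisy generalized linear model (GLM) when the number $n$ of samples is small enough. Camilli, Tieplova and Barbier asked whether the two Bayesian students remain optimal when their training sets are exchanged. We show how far this stronger equivalence extends for the fully trained network learning from GLM data. Let $k\ge3$ be the first non-linear Hermite degree of the activation. We prove that the network is suboptimal when $d^k\lesssim n\lesssim p$ and when $n\gg pd\log n$. These lower bounds hold for bounded activations, in logarithmic loss for readouts such as $\tanh$, and in square loss for an explicit readout. Conversely, away from phase transitions of the GLM, the network is Bayes-optimal when $n\ll\min(pd,d^k)$. It is also optimal in the window $p\ll n\ll pd$, for polynomial $n$ away from integer powers of $d$. This determines the phase diagram of all polynomial scalings outside countably many lines. In particular, beyond $d^k$ samples a Bayesian network can be too wide as well as too narrow.
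\end{abstract}

\section{Introduction}
Much of the theory of large neural networks replaces a non-linear layer by a linear one plus independent noise. For networks in which all weights are learned, Camilli, Tieplova and Barbier \cite{CTB} gave a rigorous version of this principle. They showed that a two-layer network and a noisy generalized linear model (GLM) have the same limiting free entropy and Bayes-optimal generalization error. Their regime requires in particular $n\ll p$ and $n\ll d^{5/4}$, where $n$, $p$ and $d$ are the numbers of samples, hidden units and inputs. The range was later extended to $n\ll\min(p,d)^{3/2}$, and to deep networks \cite{CTBB}.

These theorems compare two students, each trained on data from its own teacher. They do not say that one model can be used in place of the other. Whether the students remain optimal when the training sets are exchanged is asked at the end of Section 2.3 of \cite{CTB}, and the distinction is stressed again in \cite{CTBB}. We call this exchange \emph{cross-training}. The difficult direction is that of the network trained on GLM data. Its posterior is non-convex and misspecified, so the Nishimori identities on which \cite{CTB,CTBB} rely are not available.

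We show that cross-training works in the regimes of \cite{CTB,CTBB}, and we locate the points where it stops working. The following picture guides the proofs. The network has no parameter for the extra noise of the GLM, and must imitate it with those Hermite components of its output that the data cannot resolve. The first non-linear component, of degree $k$, has about $d^k$ coefficients. Once $n\gtrsim d^k$ the data begin to resolve it, and the other components carry too little variance. The network can repair this deficit by inflating its readout weights. This costs order $p$ in log-prior and gains order $n$ in log-likelihood, so a full repair takes place only if $p\ll n$. Finally, when $n$ is much larger than the number of weights, every component is resolved and no imitation is possible.

\paragraph{Notations} Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, and $\hat\bw=\bw/\|\bw\|$. For functions of an input $\bx\sim\cN(0,I_d)$, the $L^2$ inner product and the $L^r$ norm are $(\cdot,\cdot)$ and $\|\cdot\|_r$. The variables $\xi,\xi'$ are independent standard Gaussians. $\KL$ is the relative entropy, and its arguments may be random variables standing for their laws. All limits are taken along a sequence with $d,p,n\to\infty$. Constants $C,c>0$ do not depend on $d,p,n$ and may change from line to line.

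\section{Setting and main results}
\subsection{The shallow network and its equivalent generalized linear model}
The weights $\bt=(\ba,\bW)\in\R^p\times\R^{p\times d}$ have the standard Gaussian prior $\pi$, and $\bw_i$ is the $i$-th row of $\bW$. The network computes
\[
s_\bt(\bx)=\frac1{\sqrt p}\sum_{i\le p}a_i\,\varphi\Big(\frac{\bw_i^\intercal\bx}{\sqrt d}\Big).
\]
The output kernel $\Po(\cdot\mid s)$ is the density of $f(s;A)+\sqrt\Delta\,\xi$, where $\Delta>0$ and $A$ is an independent random variable with a fixed law. Apart from non-linearity, the following hypotheses are implied by those of \cite{CTB}.
\begin{description}
\item[A1)] The activation $\varphi\in C^2$ is odd and not linear, and $\varphi',\varphi''$ are bounded.
\item[A2)] The readout $f$ is $C^1$ in its first argument, and $f,f'$ are uniformly bounded.
\end{description}
Write $\varphi=\sum_lc_lH_l$ in orthonormal Hermite polynomials, and set
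\[
\rho=c_1,\qquad \epsilon=\sum_{l\ge2}c_l^2,\qquad \cJ=\{l\ge2:c_l\ne0\},\qquad k=\min\cJ .
\]
The set $\cJ$ consists of odd integers. It is infinite because $\varphi$ is not a polynomial. For $\tanh$, $\mathrm{erf}$ and $\sin$ one has $k=3$.

The equivalent GLM has weights $\bv\sim\cN(0,I_d)$ and is defined by
\[
z_\bv(\bx)=\rho\,\frac{\bv^\intercal\bx}{\sqrt d},\qquad P_\epsilon(y\mid z)=\E\,\Po(y\mid z+\sqrt\epsilon\,\xi).
\]
A training set consists of pairs $(\bX_\mu,Y_\mu)_{\mu\le n}$ with i.i.d.\ inputs $\bX_\mu\sim\cN(0,I_d)$. In the network data $\cD_n$, the labels are drawn independently from $\Po(\cdot\mid s_{\bt^*}(\bX_\mu))$ with $\bt^*\sim\pi$. In the GLM data $\cD_n^\circ$, they are drawn from $P_\epsilon(\cdot\mid z_{\bv^*}(\bX_\mu))$ with $\bv^*\sim\cN(0,I_d)$.

\subsection{Cross-training}
Either student can be trained on any data set $\cD$. Their partition functions are
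\[
\cZ(\cD)=\E_{\bt}\prod_\mu\Po(Y_\mu\mid s_\bt(\bX_\mu)),\qquad
\cZ^\circ(\cD)=\E_{\bv}\prod_\mu P_\epsilon(Y_\mu\mid z_\bv(\bX_\mu)).
\]
The posterior predictive density of the network is $q(y\mid\bx,\cD)=\cZ(\cD\cup\{(\bx,y)\})/\cZ(\cD)$. That of the GLM, $q^\circ$, is defined in the same way.

Let $(\bX,Y)$ be a new sample from the teacher of $\cD_n^\circ$. The free entropy, logarithmic loss and generalization error of the cross-trained network are
\[
\bar f_n^\times=\frac1n\E\log\cZ(\cD_n^\circ),\qquad
\cL_n^\times=-\E\log q(Y\mid\bX,\cD_n^\circ),\qquad
\cE_n^\times=\E\Big(Y-\int y\,q(y\mid\bX,\cD_n^\circ)\,dy\Big)^2 .
\]
Replacing $\cZ,q$ by $\cZ^\circ,q^\circ$ gives the Bayes-optimal values $\bar f_n^\circ,\cL_n^\circ,\cE_n^\circ$. We have
\begin{equation}\label{eq:gaps}
\bar f_n^\circ-\bar f_n^\times=\frac1n\KL(\cD_n^\circ\|\cD_n),\qquad
\cL_n^\times-\cL_n^\circ=\E\,\KL(q^\circ\|q),\qquad
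\cE_n^\times-\cE_n^\circ=\E\Big(\int y\,(q-q^\circ)\,dy\Big)^2 .
\end{equation}
By inequality \eqref{eq:hell} of Appendix~\ref{app:tools}, the third gap is at most $C$ times the second. We say that \emph{cross-training succeeds} if $\cL_n^\times-\cL_n^\circ\to0$.

\subsection{Results}
A lower bound needs a readout that transmits information, which A2 does not guarantee. We use the following hypothesis.
\begin{description}
\item[A3)] The activation is bounded, and the readout is of one of two types.
\begin{itemize}
\item[(a)] $f$ is deterministic and strictly monotone, and $sf'(s)$ is bounded. Examples are $\tanh$, $\mathrm{erf}$, $\arctan$ and the logistic function.
\item[(b)] $f(s;\cdot)$ is the quantile function of the density $t\mapsto\frac12(1+b(s)t)$ on $[-1,1]$, and $A$ is uniform on $[0,1]$. Here $b(s)=\frac14\big(\tanh(s/B)+\tanh^2(s/B)\big)$, with $B$ fixed and larger than a constant $B_0(\varphi)$.
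\end{itemize}
\end{description}
The density in (b) is at least $1/4$. So this readout is smooth, satisfies the hypotheses of \cite{CTB}, and also has $sf'(s;A)$ bounded.

\begin{theorem}[Lower bounds]\label{th:lower}
Assume A1--A3 and one of the following:
\begin{itemize}
\item[\rm(W)] $d^k=O(n)$ and $n=O(p)$;
\item[\rm(N)] $pd\log n=o(n)$.
\end{itemize}
Then $\liminf(\cL_n^\times-\cL_n^\circ)>0$ and $\liminf(\bar f_n^\circ-\bar f_n^\times)>0$. For the readout {\rm(b)}, also $\liminf(\cE_n^\times-\cE_n^\circ)>0$.
\end{theorem}

The next two theorems show that there is essentially no other obstruction.

\begin{theorem}[Free entropy of cross-training]\label{th:free}
Assume A1, A2 and one of the following:
\begin{itemize}
\item[\rm(I)] $n=o(pd)$ and $n=o(d^k)$;
\item[\rm(II)] $p=o(n)$ and $n=o(pd)$, and there are consecutive elements $j'<j$ of $\cJ$ with $d^{j'}=o(n)$ and $n=o(d^j)$.
\end{itemize}
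Then $\bar f_n^\circ-\bar f_n^\times\to0$.
\end{theorem}

To pass to predictions we exclude jumps of the learning curve of the GLM. Call the sequence $(d,n)$ \emph{non-critical} if
\[
\lim_{\delta\downarrow0}\ \limsup\big(\cL^\circ_{\lfloor(1-\delta)n\rfloor}-\cL^\circ_{\lceil(1+\delta)n\rceil}\big)=0 .
\]
By Lemma~\ref{lem:noncrit} this holds if $n/d\to0$, if $n/d\to\infty$, and if $n/d\to\alpha$ for $\alpha$ outside a countable set.

\begin{theorem}[Generalization error of cross-training]\label{th:gen}
Under the hypotheses of Theorem~\ref{th:free}, along any non-critical sequence,
\[
\cL_n^\times-\cL_n^\circ\to0\qquad\text{and}\qquad \cE_n^\times-\cE_n^\circ\to0 .
\]
In regime {\rm(I)}, the GLM student trained on $\cD_n$ is likewise asymptotically Bayes-optimal for both losses.
\end{theorem}

Regime (I) contains the regimes of \cite{CTB,CTBB}. Thus, away from phase transitions, the question of \cite{CTB} has a positive answer in both directions. Comparing the hypotheses of Theorems~\ref{th:lower} and~\ref{th:gen} gives the limits of this answer, drawn in Figure~\ref{fig}.

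\begin{corollary}[Phase diagram]\label{cor}
Assume A1--A3 and $n/d\to\infty$.
\begin{enumerate}
\item If $n=O(p)$, cross-training succeeds if and only if $n=o(d^k)$.
\item Let $p=d^{\gamma+o(1)}$ and $n=d^{\kappa+o(1)}$, with $\kappa\notin\cJ\cup\{\gamma,\gamma+1\}$. Cross-training succeeds if and only if
\[
\kappa<\min(k,\gamma+1)\qquad\text{or}\qquad\gamma<\kappa<\gamma+1 .
\]
\end{enumerate}
For the readout {\rm(b)}, the same conditions are necessary and sufficient for $\cE_n^\times-\cE_n^\circ\to0$.
\end{corollary}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=.72]
\fill[blue!15] (0,0)--(0,1)--(2,3)--(7,3)--(7,0)--cycle;
\fill[blue!30] (2,3)--(5,6)--(6,6)--(3,3)--cycle;
\draw[thick] (0,1)--(5,6) (6,6)--(3,3)--(7,3);
\draw[dashed] (2,3)--(3,3) (4,5)--(5,5);
\draw[->] (0,0)--(7.4,0) node[right]{$\gamma$};
\draw[->] (0,0)--(0,6.3) node[above]{$\kappa$};
\foreach \i in {1,3,5}{\node[left] at (0,\i){\small$\i$};\node[below] at (\i,0){\small$\i$};}
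\node at (4,1.5){(I)};\node at (3.5,4){\small(II)};
\node at (1.7,4.9){\small(N) too narrow};\node at (5.7,3.7){\small(W) too wide};
\end{tikzpicture}
\caption{The network trained on GLM data, with $p=d^\gamma$, $n=d^\kappa$ and $\cJ=\{3,5,7,\dots\}$. It is Bayes-optimal in the shaded regions and suboptimal in the white ones. The dashed segments are not covered.}\label{fig}
\end{figure}

For example, take $\varphi=f=\tanh$ and $n=d^4$. The network is optimal if $d^3\ll p\ll d^4$. It is suboptimal if $p\gtrsim d^4$, and also if $p\ll d^3/\log d$.

Some cases remain open. We do not treat the band $pd\lesssim n\lesssim pd\log n$ or critical sequences. Inside the window $p\ll n\ll pd$, we do not treat superpolynomial $n$ or the scales $n\asymp d^l$ with $l\in\cJ$. For readouts of type (a) we make no claim that the square loss is suboptimal.

\subsection{Related works}
\paragraph{Matched teachers and students} The closest rigorous results are \cite{CTB,CTBB}. They build on the solution of the GLM \cite{GLM} and on a conjecture of Cui, Krzakala and Zdeborov\'a \cite{CKZ}. The latter authors also predicted that ridge regression on network data is optimal when $n\asymp p\asymp d$, which anticipates the last sentence of Theorem~\ref{th:gen}. Their conjectures that replicas are jointly Gaussian and do not specialize are the model for Lemma~\ref{lem:noise}. The scale $n\asymp pd$ is studied with methods of statistical physics in \cite{Maillard,BCNPS}.

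\paragraph{Kernel methods} In kernel ridge regression, the degrees that the data cannot resolve act as an additional ridge \cite{GMMM}, and the risk can peak at $n\asymp d^l$ \cite{Xiao}. This suggests the threshold $d^k$ at infinite width. Those analyses use fixed features and the explicit solution of a quadratic problem. Theorem~\ref{th:lower} concerns the full posterior over both layers, for any $p\gtrsim n$.

\paragraph{Finite-width Bayesian networks} The idea that a network rescales its kernel once $n$ is comparable to $p$ is due to Li and Sompolinsky \cite{LS}. Non-rigorous theories for non-linear networks in the proportional regime include \cite{Pacelli,Baglioni,twofluid}. Our proof for regime (II) uses this rescaling. Yao et al.\ \cite{Yao} observed numerically that finite Bayesian networks can outperform their infinite-width limit under model mismatch. Corollary~\ref{cor} proves a separation of this kind.

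\paragraph{Fitting noisy labels} Benign overfitting of noisy linear data was proved for gradient descent in \cite{Frei}, for dimension much larger than the sample size. Tempered overfitting was proved for random interpolating threshold networks in \cite{Harel}. We know of no earlier proof that a misspecified, fully trained Bayesian network recovers the optimal predictive law with nearly as many samples as weights.

\paragraph{Methods} Theorem~\ref{th:free} combines planting \cite{ACO} with transportation inequalities \cite{Marton} and the central limit theorem on Wiener chaos \cite{NP}. We bound data-dependent statistics by relative entropy as in \cite{RZ}, and Lemma~\ref{lem:fit} adapts the contraction principle \cite{LT}. Bounds on the cumulative loss of Bayesian predictors are classical \cite{Barron}, and the passage to a single sample size is discussed in \cite{GK}. We make this passage with the harmonic mean identity of \cite{GD}.

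\section{Proof of Theorem~\ref{th:lower}}
We argue by contradiction. Throughout this section we assume A1--A3, either (W) or (N), and, after passing to a subsequence,
\begin{equation}\label{eq:success}
\cL_n^\times-\cL_n^\circ\to0 .
\end{equation}
We show that the network must then produce a noise of variance about $\epsilon$, and that it cannot. We use Appendix~\ref{app:tools} and Lemmas~\ref{lem:noncrit} and~\ref{lem:loo}, whose proofs do not depend on this section.

\subsection{Training points and fresh points}
Let $N=n+1$ and $z=z_{\bv^*}$. We compare two laws for $(\bv^*,(\bX_\mu,Y_\mu)_{\mu\le N},\bt)$.
\begin{itemize}
\item Under $\Q$, with expectation $\E$, all $N$ samples come from the GLM teacher $\bv^*$, and $\bt$ is drawn from the network posterior given these samples.
\item Under $\Q'$, with expectation $\E'$, the first $n$ samples come from the GLM teacher and $\bt$ is drawn from the network posterior given them. Then $\bX_N$ is a fresh input and $Y_N\sim\Po(\cdot\mid s_\bt(\bX_N))$.
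\end{itemize}
The law $\Q$ is invariant under permutations of the samples. By Bayes' rule,
\[
\ell:=\frac{d\Q}{d\Q'}=\frac{P_\epsilon(Y_N\mid z(\bX_N))}{q(Y_N\mid\bX_N,\cD_n^\circ)} .
\]
Both regimes have $n/d\to\infty$, so \eqref{eq:success} and \eqref{eq:oracle} give $\KL(\Q\|\Q')\to0$. Pinsker's inequality gives $\E'|\ell-1|\to0$, and Lemma~\ref{lem:pout} gives $\E'\ell^3\le C$. Hence $\chi^2:=\E'(\ell-1)^2\to0$, and for every $U$,
\begin{equation}\label{eq:transfer}
|\E U-\E'U|\le\chi\,(\E'U^2)^{1/2}.
\end{equation}
Lemma~\ref{lem:pout} also gives $\E'[\ell\mid\bv^*,\cD_n^\circ,\bt]\ge c$. Therefore
\begin{equation}\label{eq:dom}
\E'U\le C\,\E U\qquad\text{for every non-negative function $U$ of }(\bv^*,\cD_n^\circ,\bt).
\end{equation}

For a bounded function $t$ on $\R$, put $t_\epsilon(u)=\E\,t(u+\sqrt\epsilon\,\xi)$ and define the residual
\[
r^t(\bx)=t(s_\bt(\bx))-t_\epsilon(z(\bx)).
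\]
Call $t$ \emph{observable} if $t(s)=\int\tau(y)\Po(y\mid s)\,dy$ for some $\tau$ with $|\tau|\le1/2$. In that case put $\eta_\mu=\tau(Y_\mu)-t_\epsilon(z(\bX_\mu))$. Under $\Q$, given $\bv^*$ and the inputs, the $\eta_\mu$ are independent, centered and bounded by $1$.

Let $G\in L^2$ depend on $(\bv^*,\cD_n^\circ,\bt)$. Then $\E'\eta_NG(\bX_N)=\E'(r^t,G)$. Applying \eqref{eq:transfer} and \eqref{eq:dom} to both sides yields
\begin{equation}\label{eq:key}
\E(r^t,G)=\E\,\eta_NG(\bX_N)+O\big(\chi\,(\E\|G\|_2^2)^{1/2}\big).
\end{equation}
If $G$ depends only on $(\bv^*,\bt)$, the index $N$ on the right can be replaced by any other.

Let $\cT$ be the uniform closure of the linear span of the functions $s\mapsto t(\pm s)$ with $t$ observable. The map $t\mapsto r^t$ is linear, and since $s_\bt$ and $z$ are odd,
\begin{equation}\label{eq:extend}
|r^t|\le2\|t\|_\infty,\qquad r^{t(-\,\cdot)}(\bx)=r^t(-\bx).
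\end{equation}
Finally set
\[
\sigma(s)=B\tanh(s/B),\qquad R=r^\sigma,\qquad \epsilon_B=\E\operatorname{Var}\big(\sigma(\rho\xi'+\sqrt\epsilon\,\xi)\mid\xi'\big).
\]
For type (b), $B$ is the parameter of the readout. For type (a) we take any $B>B_0(\varphi)$. Note that $\epsilon_B>0$, and that $\epsilon_B\to\epsilon$ as $B\to\infty$.

\subsection{Lemmata}
\begin{lemma}[The residual avoids subspaces of dimension $O(n)$]\label{lem:orth}
Let $V\subset L^2$ be a subspace of dimension $O(n)$ that depends only on $\bv^*$ and is invariant under $\bx\mapsto-\bx$. Let $P_V$ be the orthogonal projector on it. Then $\E\|P_Vr^t\|_2^2\to0$ for every $t\in\cT$.
\end{lemma}
\begin{proof}
By \eqref{eq:extend} we may assume that $t$ is observable. Let $(e_i)$ be an orthonormal basis of $V$ and put $\hat G=\frac1n\sum_{\mu\le n}\eta_\mu\sum_ie_i(\bX_\mu)e_i$. Equation \eqref{eq:key} with $G=P_Vr^t$ gives
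\[
\E\|P_Vr^t\|_2^2=\E\frac1n\sum_{\mu\le n}\eta_\mu(P_Vr^t)(\bX_\mu)+O(\chi)=\E(r^t,\hat G)+O(\chi).
\]
Now apply \eqref{eq:key} to $\hat G$. This function does not depend on $\bt$ or on the last sample, so $\E\,\eta_N\hat G(\bX_N)=0$. Moreover $\E\|\hat G\|_2^2\le\dim V/n=O(1)$. Thus $\E(r^t,\hat G)=O(\chi)$.
\end{proof}

\begin{lemma}[Required variance]\label{lem:required}
In $\Q$-probability,
\[
\|R\|_2^2\to\epsilon_B,\qquad (R,\sigma(s_\bt))\to\epsilon_B,\qquad \|\sigma(s_\bt)\|_2^2\to\E\,\sigma(\rho\xi'+\sqrt\epsilon\,\xi)^2\le\rho^2+\epsilon .
\]
\end{lemma}
\begin{proof}
We first check that $\sigma,\sigma^2\in\cT$. For type (a), the choices $\tau(y)=\frac12\cos uy$ and $\frac12\sin uy$ give non-zero multiples of $\cos uf(s)$ and $\sin uf(s)$. By the Stone--Weierstrass theorem, $\cT$ contains $F\circ f$ for every $F$ continuous on the closure of $f(\R)$. Both $\sigma$ and $\sigma^2$ have this form, since they have limits at $\pm\infty$. For type (b), $\tau=\frac12\operatorname{sign}$ gives a non-zero multiple of $b$. The odd and even parts of $b$ are multiples of $\sigma$ and $\sigma^2$.

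Lemma~\ref{lem:orth} with $V=\operatorname{span}\{1,\sigma_\epsilon(z)\}$ now gives $(r^{\sigma^2},1)\to0$ and $(R,\sigma_\epsilon(z))\to0$. Since $\|\bv^*\|^2/d\to1$, the first of these is the third claim. The other two claims follow from
\[
\|R\|_2^2=\|\sigma(s_\bt)\|_2^2-\|\sigma_\epsilon(z)\|_2^2-2(R,\sigma_\epsilon(z)),\qquad (R,\sigma(s_\bt))=\|R\|_2^2+(R,\sigma_\epsilon(z)).\qedhere
\]
\end{proof}

In regime (W) we split the network into two parts. Let $\varphi_i(\bx)=\varphi(\bw_i^\intercal\bx/\sqrt d)$. Define $\Psi:\R^p\to L^2$ by $\Psi\bu=p^{-1/2}\sum_iu_i\varphi_i$, so that $s_\bt=\Psi\ba$ and $\tr\Psi^*\Psi\le\|\varphi\|_\infty^2$. Fix $M\ge1$, and let $\Pi$ be the spectral projector of $\Psi^*\Psi$ on $(M/n,\infty)$. It depends only on $\bW$ and has rank at most $\|\varphi\|_\infty^2n/M$. Write
\[
s_\bt=g+h,\qquad g=\Psi\Pi\ba,\qquad h=\Psi_0\ba,\qquad\Psi_0=\Psi(I-\Pi).
\]
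Let $P_{\le k}$ be the projector on polynomials of degree at most $k$, and $P_{>k}=I-P_{\le k}$.

\begin{lemma}[Available variance]\label{lem:available}
In regime {\rm(W)}, for each fixed $M$,
\[
\limsup\E\|h\|_2^2\le\|\varphi\|_\infty^2,\qquad
\limsup\E\|P_{>k}h\|_2^2\le\epsilon-c_k^2,\qquad
\limsup\frac{\E\|\Pi\ba\|^2}n\le\frac{\|\varphi\|_\infty^2}M .
\]
\end{lemma}
\begin{proof}
Let $\bK$ be a bounded $p\times p$ matrix depending only on $\bW$. Gaussian integration by parts in $\ba$ under the posterior, followed by the symmetry among samples, gives
\[
\E[\ba^\intercal\bK\ba-\tr\bK]=N\,\E U,\qquad U=(\partial_s\log\Po)(Y_N\mid s_\bt(\bX_N))\;(\Psi\bK\ba)(\bX_N).
\]
The score is conditionally centered under $\Q'$, so $\E'U=0$. By A2 and A3, $|\partial_s\log\Po(y\mid s)|\le C(1+|y|)/(1+|s|)$. Hence \eqref{eq:transfer} and \eqref{eq:dom} give
\begin{equation}\label{eq:stein}
\E\,\ba^\intercal\bK\ba\le\E\tr\bK+Cn\chi\Big(\E\Big\|\frac{\Psi\bK\ba}{1+|s_\bt|}\Big\|_2^2\Big)^{1/2}.
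\end{equation}

First take $\bK=\Psi_0^*P\Psi_0$, with $P=I$ or $P=P_{>k}$. Then $\ba^\intercal\bK\ba=\|Ph\|_2^2$ and $\tr\bK\le\frac1p\sum_i\|P\varphi_i\|_2^2$. The function $\Psi\bK\ba=\Psi_0\Psi_0^*Ph$ has norm at most $(M/n)\|Ph\|_2$. Therefore
\[
\E\|Ph\|_2^2\le\frac1p\sum_i\E\|P\varphi_i\|_2^2+CM\chi\,(\E\|Ph\|_2^2)^{1/2}.
\]
The left side is finite and $\chi\to0$, so the last term vanishes in the limit. For $P=I$ this is the first claim.

For $P=P_{>k}$, note that $\|P_{>k}\varphi(\hat\bw_i^\intercal\,\cdot)\|_2^2=\epsilon-c_k^2$ and $\|\varphi_i-\varphi(\hat\bw_i^\intercal\,\cdot)\|_2^2\le C(\|\bw_i\|-\sqrt d)^2/d$. Under the prior, $\exp((\|\bw_i\|-\sqrt d)^2/8)$ has bounded mean. So \eqref{eq:dv} and Lemma~\ref{lem:pout} give $\E\sum_i(\|\bw_i\|-\sqrt d)^2\le C(n+p)=O(p)$. This proves the second claim.

Finally take $\bK=\Pi$. Then $\Psi\bK\ba=s_\bt-h$ and $|s_\bt-h|/(1+|s_\bt|)\le1+|h|$. By the first claim, \eqref{eq:stein} gives $\E\|\Pi\ba\|^2\le\E\operatorname{rank}\Pi+o(n)$.
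\end{proof}

\begin{lemma}[The part $g$ cannot fit the noise]\label{lem:fit}
In regime {\rm(W)}, $\lim_{M\to\infty}\limsup|\E(r^t,\sigma(g))|=0$ for every $t\in\cT$.
\end{lemma}
\begin{proof}
Since $\sigma(g)$ is odd and bounded by $B$, \eqref{eq:extend} lets us assume that $t$ is observable. By \eqref{eq:key}, and since $\tau$ may be replaced by $-\tau$, it suffices to bound $\frac1N\E\sum_\mu\eta_\mu\sigma(g(\bX_\mu))$ from above.

As $n=O(p)$, we can fix a constant $C_1\ge\max(1,N\|\varphi\|_\infty^2/p)$. Let $d\nu=e^{-C_1M\|\Pi\ba\|^2}d\pi$. Apply \eqref{eq:dv} to the posterior and the prior, and use Lemma~\ref{lem:pout}. This gives
\begin{equation}\label{eq:fit}
\sqrt M\,\E\sum_\mu\eta_\mu\sigma(g(\bX_\mu))\le CN+C_1M\,\E\|\Pi\ba\|^2+\E\log\int e^{\sqrt M\sum_\mu\eta_\mu\sigma(g(\bX_\mu))}d\nu .
\end{equation}

In the last term, condition on $\bv^*$ and the inputs. The logarithm is convex in each $\eta_\mu$, so its mean can only increase when the $\eta_\mu$ are replaced by independent uniform signs $\varepsilon_\mu$. For a uniform sign $\varepsilon$, a function $G$ and a finite measure $\nu'$,
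\[
\E_\varepsilon\log\int e^{\varepsilon G}d\nu'=\frac12\log\iint\cosh\big(G(\bt)-G(\bt')\big)\,d\nu'(\bt)\,d\nu'(\bt').
\]
Since $\sigma$ is $1$-Lipschitz, this identity shows that removing $\sigma$, one sample at a time, can only increase the mean further.

Put $S_i=\sum_\mu\varepsilon_\mu\varphi_i(\bX_\mu)$. Then
\[
\sqrt M\sum_\mu\varepsilon_\mu g(\bX_\mu)=\sqrt{\frac Mp}\sum_i(\Pi\ba)_iS_i\le C_1M\|\Pi\ba\|^2+\sum_i\frac{S_i^2}{4C_1p}.
\]
The first term on the right cancels the weight in $\nu$. The rows of $\bW$ are independent under $\pi$. By Jensen's inequality, the last term of \eqref{eq:fit} is therefore at most $p\log\E\,e^{S_1^2/(4C_1p)}$, where $\bw_1$ is now Gaussian and independent of the signs. Given $\bw_1$ and the inputs, $S_1$ is $N\|\varphi\|_\infty^2$-subgaussian. So \eqref{eq:subg} bounds this term by $CN$.

Dividing \eqref{eq:fit} by $N\sqrt M$ and using Lemma~\ref{lem:available}, we obtain the bound $C/\sqrt M+o(1)$, with $C$ independent of $M$.
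\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}
\paragraph{Regime (W)} Let $h_1=P_{\le k}h$ and decompose
\begin{equation}\label{eq:decomp}
\sigma(s_\bt)=\sigma(g)+h_1+e+e',\qquad e=\sigma(s_\bt)-\sigma(s_\bt-h_1)-h_1,\qquad e'=\sigma(g+P_{>k}h)-\sigma(g).
\end{equation}
We take the expected inner product with $R$. The left side tends to $\epsilon_B$ by Lemma~\ref{lem:required}, and the term $\sigma(g)$ is controlled by Lemma~\ref{lem:fit}.

Polynomials of degree at most $k$ form a space of dimension $O(d^k)=O(n)$. So Lemmas~\ref{lem:orth} and~\ref{lem:available} give $\E(R,h_1)\to0$.

Since $|e'|\le|P_{>k}h|$, Lemmas~\ref{lem:required} and~\ref{lem:available} give $\limsup\E(R,e')\le\sqrt{\epsilon_B(\epsilon-c_k^2)}$.

For the term $e$, use $0\le1-\sigma'=\sigma^2/B^2\le(|\sigma|/B)^{1/2}$. It implies $e^2\le h_1^2(|\sigma(s_\bt)|+|h_1|)/B$. Gaussian hypercontractivity states that $\|h_1\|_4\le3^{k/2}\|h_1\|_2$, so
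\[
\|e\|_2^2\le\frac{3^k}B\,\|h\|_2^2\,\big(\|\sigma(s_\bt)\|_2+\|h\|_2\big).
\]
The variables $\|R\|_2$ and $\|\sigma(s_\bt)\|_2$ are bounded, and converge in probability to constants not exceeding $\sqrt{\rho^2+\epsilon}$. H\"older's inequality and Lemma~\ref{lem:available} then give $\limsup\E\|R\|_2\|e\|_2\le C_\varphi/\sqrt B$, where $C_\varphi$ depends only on $\varphi$.

Letting $M\to\infty$, we conclude from \eqref{eq:decomp} that
\[
\epsilon_B\le\sqrt{\epsilon_B(\epsilon-c_k^2)}+\frac{C_\varphi}{\sqrt B}.
\]
Since $\epsilon_B\to\epsilon$ and $c_k\ne0$, this is false for all $B$ larger than some $B_0(\varphi)$. This defines the constant in A3 and contradicts \eqref{eq:success}.

\paragraph{Regime (N)} By \eqref{eq:dv} and Lemma~\ref{lem:pout}, $\E\|\bt\|^2\le C(n+pd)$. Hence $\|\bt\|\le n$ with probability tending to one. On this ball the map $\bt\mapsto s_\bt\in L^2$ is $Cn$-Lipschitz. Take an $n^{-2}$-net of the ball with at most $e^{Cpd\log n}$ points, and let $\tilde\bt$ be the point of the net nearest to $\bt$. Then $\E\|\sigma(s_\bt)-\sigma(s_{\tilde\bt})\|_2\to0$. For observable $t$, \eqref{eq:key} and the maximal inequality for subgaussian variables give
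\[
|\E(r^t,\sigma(s_\bt))|\le\E\max_{\bt'\text{ in the net}}\Big|\frac1N\sum_\mu\eta_\mu\sigma(s_{\bt'}(\bX_\mu))\Big|+o(1)\le CB\sqrt{\frac{pd\log n}n}+o(1)\to0 .
\]
By \eqref{eq:extend} the limit is also zero for $t=\sigma$. This contradicts Lemma~\ref{lem:required}.

\paragraph{The other two gaps} We have shown that $\liminf(\cL_n^\times-\cL_n^\circ)>0$. If $\bar f_n^\circ-\bar f_n^\times$ vanished along a subsequence, Lemmas~\ref{lem:noncrit} and~\ref{lem:loo} would give \eqref{eq:success}. So this gap is also bounded below.

For the readout (b), every predictive density has the form $q_0+\bar b\,q_1$, where $q_0,q_1$ are fixed, $q_0$ is a density, $|q_1|\le q_0$ and $|\bar b|\le1/2$. Its mean is $\bar b/3$. The $\chi^2$ divergence between two such densities is at most $2(\bar b-\bar b')^2$. By \eqref{eq:gaps}, $\cL_n^\times-\cL_n^\circ\le18(\cE_n^\times-\cE_n^\circ)$, which proves the last assertion.\qed

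\section{Proof of Theorem~\ref{th:free}}\label{sec:free}
We construct a law on the weights, at relative entropy $o(n)$ from the prior, under which a teacher network imitates the GLM. In regime (I) set $j=k$. In both regimes let $\lambda=(\epsilon/\sum_{l\ge j}c_l^2)^{1/2}\ge1$. This is the factor by which we inflate the readout weights. In regime (I) it equals $1$.

\subsection{Lemmata}
For symmetric tensors of order $l$, let $T\mapsto H[T]\in L^2$ be the linear isometry with $H[\bu^{\otimes l}](\bx)=H_l(\bu^\intercal\bx)$ for unit vectors $\bu$. Different orders give orthogonal functions. We write $T\cdot T'$ for the inner product and $T\otimes_rT$ for the contraction over $r$ pairs of indices. We let $\|T\|_{\rm inj}$ be the supremum of $T\cdot(\bu_1\otimes\dots\otimes\bu_l)$ over unit vectors.

Let $p'=\lfloor p/2\rfloor$. A \emph{block} is a pair $\omega=(\ba,\bW)\in\R^{p'}\times\R^{p'\times d}$. It is \emph{Gaussian} if its entries are i.i.d.\ standard Gaussians. Fix a cutoff $\Lambda\ge j$. Let $\bar a_i$ be $a_i\mathbf 1_{|a_i|\le\Lambda}$ divided by the standard deviation of $\xi\mathbf 1_{|\xi|\le\Lambda}$. Define
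\[
T_l(\omega)=\frac1{\sqrt{p'}}\sum_ia_i\hat\bw_i^{\otimes l},\qquad
\bar T_l(\omega)=\frac1{\sqrt{p'}}\sum_i\bar a_i\hat\bw_i^{\otimes l},\qquad
\Theta(\ba,\bW,\bu)=\big(\ba,\ \bW+\hat\ba(\bu-\bW^\intercal\hat\ba)^\intercal\big).
\]
The map $\Theta$ overwrites the component of $\bW$ along $\hat\ba$ with $\bu\in\R^d$. It sends the standard Gaussian law to the prior of a network of width $p'$. The next two lemmas are proved in Appendices~\ref{app:linear} and~\ref{app:regular}.

\begin{lemma}[Prescribing the linear part]\label{lem:linear}
If $\omega$ is a Gaussian block and $\bv\sim\cN(0,I_d)$ is independent of it, then
\[
\E\Big\|s_{\Theta(\lambda\ba,\bW,\bv/\lambda)}-z_\bv-\lambda\sum_{l\in\cJ}c_lH[T_l(\omega)]\Big\|_2^2\le C\Big(\frac1p+\frac1d\Big).
\]
\end{lemma}

\begin{lemma}[Regular blocks]\label{lem:regular}
There are sets $\cG$ of blocks, invariant under $\ba\mapsto-\ba$ and of Gaussian probability tending to one, such that for all odd $3\le l\le\Lambda$:
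\begin{enumerate}
\item uniformly on $\cG$, $\|\bar T_l\|\to1$ and $\|\bar T_l\otimes_r\bar T_l\|\to0$ for $1\le r<l$;
\item for fixed $\omega\in\cG$ and Gaussian $\omega'$, the overlap $\bar T_l(\omega)\cdot\bar T_l(\omega')$ is $C_\Lambda\big(\frac1{pd}+\frac1{d^l}\big)$-subgaussian.
\end{enumerate}
\end{lemma}

\subsection{The planted model}
Fix a small $\delta>0$. Below, $C$ does not depend on $\delta$, and $o(\cdot)$ is meant for fixed $\delta$. Put
\[
g_\omega=\lambda\sum_{l\in\cJ,\ l<j}c_lH[T_l(\omega)],\qquad h_\omega=\sum_{l\in\cJ,\ j\le l\le\Lambda}\bar c_lH[\bar T_l(\omega)].
\]
Here $(\bar c_l)$ is the positive multiple of $(c_l\mathbf 1_{j\le l\le\Lambda})$ with $\sum_l\bar c_l^2=\epsilon$. For a Gaussian block,
\[
\E\Big\|h_\omega-\lambda\sum_{l\ge j}c_lH[T_l(\omega)]\Big\|_2^2=\sum_{l\ge j}\E(\bar c_l\bar a_1-\lambda c_la_1)^2 .
\]
The right side does not depend on $d$ or $p$, and vanishes as $\Lambda\to\infty$. Choose $\Lambda$ so that it is at most $\delta^2$.

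Let $\cG'$ be the set of $\omega\in\cG$ such that
\[
\|\ba\|^2\le2p',\qquad\|g_\omega\|_2\le1/\delta,\qquad
\E_\bv\big\|s_{\Theta(\lambda\ba,\bW,\bv/\lambda)}-z_\bv-g_\omega-h_\omega\big\|_2^2\le\delta .
\]
By Lemma~\ref{lem:linear} and Markov's inequality, $\PP(\cG')\ge1-C\delta\ge1/2$ eventually. Changing the signs of both $\ba$ and $\bv$ changes the sign of all four functions in the last condition. So $\cG'$ is invariant under $\ba\mapsto-\ba$.

We now make the low degrees of two blocks cancel. For independent Gaussian blocks consider the event
\[
\mathcal A=\{\omega_1,\omega_2\in\cG',\ \|g_{\omega_1}+g_{\omega_2}\|_2\le\delta\}.
\]
In regime (I), $g_\omega=0$ and $\PP(\mathcal A)\ge1-C\delta$. In regime (II), $g_\omega$ lies in a fixed space of dimension $D=O(d^{j'})=o(n)$. Partition the ball of radius $1/\delta$ in this space into at most $(5/\delta^2)^D$ cells $S$ of diameter at most $\delta$. The sign symmetry and the Cauchy--Schwarz inequality give
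\[
\PP(\mathcal A)\ge\sum_S\PP(\omega\in\cG',\,g_\omega\in S)\,\PP(\omega\in\cG',\,-g_\omega\in S)=\sum_S\PP(\omega\in\cG',\,g_\omega\in S)^2\ge\frac14\Big(\frac{\delta^2}5\Big)^D .
\]
In both regimes, therefore, $\PP(\mathcal A)=e^{-o(n)}$.

Draw $(\omega_1,\omega_2)$ conditionally on $\mathcal A$, and independently draw $\bv_1,\bv_2$ i.i.d.\ $\cN(0,I_d)$. Let $\bt$ consist of the hidden units of $\Theta(\lambda\ba_i,\bW_i,\bv_i/\lambda)$ for $i=1,2$, with one more unit drawn from the prior if $p$ is odd. Call its law $\pi'$, and let $\cD_n'$ be the data generated by this teacher. Bounding the density of the arguments of $\Theta$ with respect to the standard Gaussian law gives
\begin{equation}\label{eq:cost}
\KL(\pi'\|\pi)\le-\log\PP(\mathcal A)+(\lambda^2-1)p+2d\log\lambda=o(n).
\end{equation}
Indeed, either $\lambda=1$, or we are in regime (II), where $p+d=o(n)$.

Set $\bv=(\bv_1+\bv_2)/\sqrt2$ and $h=(h_{\omega_1}+h_{\omega_2})/\sqrt2$. Then $\bv\sim\cN(0,I_d)$ is independent of the blocks, and by construction
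\begin{equation}\label{eq:close}
\E\|s_\bt-z_\bv-h\|_2\le C\sqrt\delta+o(1).
\end{equation}
Let $\tilde\cD_n$ be the data with labels drawn from $\Po(\cdot\mid z_\bv(\bX_\mu)+h(\bX_\mu))$.

\begin{lemma}[High degrees imitate the noise]\label{lem:noise}
$\KL\big((\bv,\tilde\cD_n)\,\|\,(\bv^*,\cD_n^\circ)\big)=o(n)$.
\end{lemma}
\begin{proof}
Define
\[
\Gamma(z,u,u')=\int\frac{\Po(y\mid z+u)\,\Po(y\mid z+u')}{P_\epsilon(y\mid z)}\,dy-1 .
\]
By Lemma~\ref{lem:pout} and dominated convergence, $\Gamma$ is bounded and continuous. Also $\E\,\Gamma(z,\sqrt\epsilon\,\xi,\sqrt\epsilon\,\xi')=0$ for every $z$.

For $m<n$, let $h^1_m,h^2_m$ be the functions $h$ of two independent draws of $(\omega_1,\omega_2)$ from their posterior given $(\bv,\tilde\cD_m)$. Relative entropy is at most the $\chi^2$ divergence. So the chain rule bounds the quantity in the statement by
\[
\sum_{m<n}\E\,\Gamma\big(z_\bv(\bx),h_m^1(\bx),h_m^2(\bx)\big),
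\]
where $\bx$ is a fresh input. We show that the terms vanish uniformly in $m$.

The two draws consist of four blocks, all in $\cG$. By Lemma~\ref{lem:pout}, convexity and $\PP(\mathcal A)=e^{-o(n)}$, their joint law has relative entropy $O(n)$ with respect to four independent Gaussian blocks. For any two of them, $\omega$ and $\omega'$, apply \eqref{eq:subg} to $\mathbf 1_{\omega\in\cG}\,\bar T_l(\omega)\cdot\bar T_l(\omega')$. Lemma~\ref{lem:regular} gives, for odd $j\le l\le\Lambda$,
\[
\E\big(\bar T_l(\omega)\cdot\bar T_l(\omega')\big)^2\le C_\Lambda\,n\Big(\frac1{pd}+\frac1{d^j}\Big)\to0 .
\]
Hence there is a vanishing sequence that bounds all these overlaps, and $|\|\bv\|^2/d-1|$, outside an event of vanishing probability, uniformly in $m$.

Take any sequence of outcomes outside this event. Proposition~\ref{prop:clt} applies to $\bv/\sqrt d$ and the tensors $\bar T_l$ of the four blocks. It shows that $(z_\bv(\bx),h^1_m(\bx),h^2_m(\bx))$ converges in law to independent centered Gaussians of variances $\rho^2,\epsilon,\epsilon$. So the conditional mean of $\Gamma$ tends to zero. Since $\Gamma$ is bounded, the claim follows.
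\end{proof}

\subsection{Proof of Theorem~\ref{th:free}}
Let $F$ be an integrable function of the data that is $1$-Lipschitz in each label. We claim that
\begin{equation}\label{eq:lip}
|\E F(\cD_n')-\E F(\cD_n^\circ)|\le(C\sqrt\delta+o(1))\,n .
\end{equation}
Generate $\cD_n'$ and $\tilde\cD_n$ with the same inputs and channel noise. Since $f'$ is bounded, \eqref{eq:close} gives the required bound for $|\E F(\cD_n')-\E F(\tilde\cD_n)|$.

Next, given $\bv^*$ and the inputs, the GLM labels are independent, and each is a bounded variable plus a Gaussian. If $Y'$ is an independent copy of such a label $Y$ and $G$ is $1$-Lipschitz, then $\E e^{u(G(Y)-\E G(Y))}\le\E\cosh(u(Y-Y'))\le e^{Cu^2}$. Applying this to martingale increments shows that $F(\cD_n^\circ)$ minus its conditional mean is $Cn$-subgaussian. The vector $\bv$ and the inputs have the same law in both models. So \eqref{eq:subg} and Lemma~\ref{lem:noise} give $|\E F(\tilde\cD_n)-\E F(\cD_n^\circ)|=o(n)$. This proves \eqref{eq:lip}.

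By Lemma~\ref{lem:pout}, \eqref{eq:lip} applies to a constant multiple of $F=\log(\cZ/\cZ^\circ)$. For this function $\E F(\cD_n^\circ)=-\KL(\cD_n^\circ\|\cD_n)$. On the other hand, data processing and \eqref{eq:cost} give
\[
\E F(\cD_n')=\KL(\cD_n'\|\cD_n^\circ)-\KL(\cD_n'\|\cD_n)\ge-\KL(\pi'\|\pi)=-o(n).
\]
Hence $\limsup\frac1n\KL(\cD_n^\circ\|\cD_n)\le C\sqrt\delta$. Let $\delta\to0$.\qed

\section{Proof of Theorem~\ref{th:gen}}
\begin{lemma}[Learning curve of the GLM]\label{lem:noncrit}
Let $\cL_\infty^\circ=-\E\log P_\epsilon(Y\mid z_{\bv^*}(\bX))$. The loss $\cL_m^\circ$ is non-increasing in $m$, and
\begin{equation}\label{eq:oracle}
0\le\cL_m^\circ-\cL_\infty^\circ\le\frac d{2m}\log\Big(1+\frac{\rho^2m}{\epsilon d}\Big),\qquad \cL_0^\circ-\cL_m^\circ\le\frac{\rho^2m}{2\epsilon d}.
\end{equation}
A sequence is non-critical if $n/d$ tends to $0$, to $\infty$, or to a limit outside a fixed countable set.
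\end{lemma}
\begin{proof}
The losses are conditional entropies, which gives monotonicity and the lower bound. Given the inputs, the labels are noisy functions of the jointly Gaussian variables $z_{\bv^*}(\bX_\mu)+\sqrt\epsilon\,\xi_\mu$. By data processing and Jensen's inequality,
\[
\sum_{\mu<m}(\cL_\mu^\circ-\cL_\infty^\circ)=I(\bv^*;\cD_m^\circ)\le\frac d2\log\Big(1+\frac{\rho^2m}{\epsilon d}\Big).
\]
Similarly, $\cL_0^\circ-\cL_m^\circ$ is at most the information that $m$ of these Gaussian variables carry about a new one. Observing them lowers the covariance of $\bv^*$ by a matrix of trace at most $m$, and leaves the new variable a variance of at least $\epsilon$. This proves \eqref{eq:oracle} and settles the limits $0$ and $\infty$.

By \cite[Theorem 1]{GLM}, for a Gaussian prior, a bounded continuous readout and $\Delta>0$, the free entropy $\bar f_m^\circ$ converges to a function of $\alpha$ whenever $m/d\to\alpha\in(0,\infty)$. Hence $\frac1d\sum_{\mu<m}\cL_\mu^\circ=-\frac md\bar f_m^\circ$ converges to a concave function of $\alpha$. Monotone increments are bounded by the neighbouring secant slopes. This gives non-criticality wherever the limit is differentiable, which is outside a countable set.
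\end{proof}

\begin{lemma}[Leaving one sample out]\label{lem:loo}
For $0\le m\le n$,
\[
\cL_n^\times\le\cL_m^\circ+C\sqrt{\frac{1+\KL(\cD_n^\circ\|\cD_n)}{n+1-m}} .
\]
In particular, along a non-critical sequence, $\bar f_n^\circ-\bar f_n^\times\to0$ implies $\cL_n^\times-\cL_n^\circ\to0$. The inequality also holds with the roles of the network and the GLM exchanged.
\end{lemma}
\begin{proof}
Let $N=n+1$, and let $\bt$ be drawn from the network posterior given $\cD_N^\circ$. The pairs $(\bt,\cD_N^\circ)$ and $(\bt^*,\cD_N)$ have the same conditional law of the weights given the data. So their relative entropy is $K:=\KL(\cD_N^\circ\|\cD_N)$. By the chain rule and Lemma~\ref{lem:pout}, $K\le\KL(\cD_n^\circ\|\cD_n)+C$.

Let $\Q_1$ be the law of $(\bt,\cD_m^\circ,\bX_N,Y_N)$. Let $\Q_2$ have the same marginal for $(\bt,\cD_m^\circ)$, but with $(\bX_N,Y_N)$ generated afresh by the network $\bt$. Given $\bt^*$, the samples of $\cD_N$ are i.i.d. The chain rule, the superadditivity of relative entropy with respect to a product measure, and the symmetry among samples give $\KL(\Q_1\|\Q_2)\le K/(N-m)$.

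Consider $U=q^\circ(Y_N\mid\bX_N,\cD_m^\circ)/\Po(Y_N\mid s_\bt(\bX_N))$. Its second moment is bounded under both laws by Lemma~\ref{lem:pout}, and $\E_{\Q_2}U=1$. The posterior mean of $1/\Po(Y_N\mid s_\bt(\bX_N))$ is $\cZ(\cD_n^\circ)/\cZ(\cD_N^\circ)=1/q(Y_N\mid\bX_N,\cD_n^\circ)$. Using $\log u\le u-1$ and \eqref{eq:hell},
\[
\cL_n^\times-\cL_m^\circ=\E\log\frac{q^\circ(Y_N\mid\bX_N,\cD_m^\circ)}{q(Y_N\mid\bX_N,\cD_n^\circ)}\le\E_{\Q_1}U-1\le C\sqrt{\frac K{N-m}} .
\]
For the second assertion take $m=\lfloor(1-\delta)n\rfloor$ and let $\delta\to0$. The argument used only Lemma~\ref{lem:pout}, which applies to both models.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gen}]
The first assertion follows from Theorem~\ref{th:free}, Lemma~\ref{lem:loo} and the remark after \eqref{eq:gaps}.

For the second, recall that in regime (I) the law $\pi'$ is within total variation $C\delta$ of $\pi$. Since $f$ is bounded, coupling the two teachers shows that \eqref{eq:lip} holds with $\cD_n$ in place of $\cD_n'$. Its right side can then be taken to be $o(n)$. The same is true at every sample size $m\asymp n$. The choice $F=\log(\cZ/\cZ^\circ)$ gives $\KL(\cD_m\|\cD_m^\circ)=o(n)$. Let $\phi$ be the density of $\cN(0,\Delta)$. The choice $F=\log(\cZ^\circ/\prod_\mu\phi(Y_\mu))$ then shows that
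\[
-\E\log\frac{\cZ(\cD_m)}{\prod_\mu\phi(Y_\mu)}\qquad\text{and}\qquad-\E\log\frac{\cZ^\circ(\cD_m^\circ)}{\prod_\mu\phi(Y_\mu)}
\]
differ by $o(n)$.

Both expressions are concave in $m$. Up to constants independent of $m$, their increments are the Bayes-optimal logarithmic loss $\cL_m$ on network data and $\cL_m^\circ$. Comparing secant slopes gives
\[
\cL_{\lfloor(1-\delta)n\rfloor}-\cL_n\le\cL^\circ_{\lfloor(1-2\delta)n\rfloor}-\cL^\circ_{\lceil(1+\delta)n\rceil}+o(1).
\]
Lemma~\ref{lem:loo} with the roles exchanged now shows that the excess logarithmic loss of the GLM student vanishes. By \eqref{eq:hell}, so does its excess square loss.
\end{proof}

\appendix
\section{Standard tools}\label{app:tools}
Let $\phi$ be the density of $\cN(0,\Delta)$. Call a density \emph{admissible} if it is a mixture of the $\phi(\cdot-u)$ with $|u|\le\|f\|_\infty$. The densities $\Po(\cdot\mid s)$, $P_\epsilon(\cdot\mid z)$, $q$ and $q^\circ$ are all admissible.

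\begin{lemma}[Properties of $\Po$]\label{lem:pout}
\leavevmode
\begin{enumerate}
\item The ratio of two admissible densities is at most $e^{C(1+|y|)}$. Each fixed power of this bound has uniformly bounded integrals against admissible densities.
\item For any prior, and $m$ labels with admissible laws, $\E\,\KL(\text{posterior}\,\|\,\text{prior})\le Cm$.
\item The functions $\log(\cZ/\prod_\mu\phi(Y_\mu))$ and $\log(\cZ^\circ/\prod_\mu\phi(Y_\mu))$ are $C$-Lipschitz in each label.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\phi(y-u)/\phi(y)=\exp((yu-u^2/2)/\Delta)$. Its logarithm is $C$-Lipschitz in $y$ and at most $C(1+|y|)$ in absolute value. Both properties pass to mixtures, which gives 1 and 3. By 1, the density of the posterior with respect to the prior is at most $\exp(C\sum_\mu(1+|Y_\mu|))$. This gives 2.
\end{proof}

For probability measures $Q,P$ and a random variable $U$,
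\begin{align}
|\E_QU-\E_PU|^2&\le2(\E_QU^2+\E_PU^2)\,\KL(Q\|P),\label{eq:hell}\\
\E_QU&\le\KL(Q\|P)+\log\E_Pe^U .\label{eq:dv}
\end{align}
The first follows from the Cauchy--Schwarz inequality and $\int(\sqrt{dQ}-\sqrt{dP})^2\le\KL(Q\|P)$. The second is the Donsker--Varadhan inequality.

We call $U$ \emph{$\beta$-subgaussian} under $P$ if $\E_Pe^{uU}\le e^{\beta u^2/2}$ for all $u\in\R$. In that case
\begin{equation}\label{eq:subg}
\log\E_Pe^{uU^2}\le2u\beta\quad\Big(0\le u\le\frac1{4\beta}\Big),\qquad
|\E_QU|^2\le2\beta\,\KL(Q\|P),\qquad
\E_QU^2\le4\beta\,(\KL(Q\|P)+1).
\end{equation}
The first bound follows from $e^{uU^2}=\E_\xi e^{\sqrt{2u}\,\xi U}$, and the other two from \eqref{eq:dv}.

The following is due to Nualart--Peccati and Peccati--Tudor, see \cite[Theorems 5.2.7 and 6.2.3]{NP}.
\begin{proposition}[Central limit theorem on Wiener chaos]\label{prop:clt}
Consider a fixed number of sequences of symmetric tensors $T^{(i)}$ on $\R^d$, of fixed orders $l_i\ge1$, and let $\bx\sim\cN(0,I_d)$. Suppose that the covariance matrix of $(H[T^{(i)}](\bx))_i$ tends to the identity, and that $\|T^{(i)}\otimes_rT^{(i)}\|\to0$ for $1\le r<l_i$. Then this vector converges in law to a standard Gaussian vector.
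\end{proposition}

\section{Proof of Lemma~\ref{lem:linear}}\label{app:linear}
Let $\psi(u)=\varphi(u)-\rho u$, so that $\E\psi'(\xi)=0$. Put $\alpha_i=\bw_i^\intercal\bx/\sqrt d$ and $t=(\bv/\lambda-\bW^\intercal\hat\ba)^\intercal\bx/\sqrt d$. The pre-activations of the network in the statement are $\alpha_i+\hat a_it$. By Taylor's formula its output is
\[
\frac{\|\ba\|}{\sqrt{p'}}\,z_\bv(\bx)+\frac\lambda{\sqrt{p'}}\sum_ia_i\psi(\alpha_i)+\frac{\lambda\|\ba\|}{\sqrt{p'}}\Big[t\sum_i\hat a_i^2\psi'(\alpha_i)+O\Big(t^2\sum_i|\hat a_i|^3\Big)\Big].
\]
The first term is within mean square $O(1/p)$ of $z_\bv(\bx)$.

In the second term, the $a_i$ are centered and independent of each other and of $(\bW,\bx)$. So replacing $\alpha_i$ by $\hat\bw_i^\intercal\bx$ costs at most $C\,\E(\|\bw_1\|/\sqrt d-1)^2=O(1/d)$ in mean square. The result is $\lambda\sum_{l\in\cJ}c_lH[T_l]$.

In the third term, $\|\ba\|$ is independent of the bracket, all moments of $t$ are bounded, and $\E(\sum_i|\hat a_i|^3)^4=O(p^{-2})$. Given $(\ba,\bx)$, the $\psi'(\alpha_i)$ are i.i.d.\ and bounded, with mean $O(|\|\bx\|/\sqrt d-1|)$. Hence
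\[
\E\Big(\sum_i\hat a_i^2\psi'(\alpha_i)\Big)^4\le C\,\E\Big(\sum_i\hat a_i^4\Big)^2+\frac C{d^2}=O(p^{-2}+d^{-2}).
\]
By the Cauchy--Schwarz inequality, the third term has mean square $O(1/p+1/d)$.\qed

\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}
Constants here may depend on $\Lambda$. Let $\omega$ be Gaussian and put $Q_{ii'}=\hat\bw_i^\intercal\hat\bw_{i'}$, so that $\E Q_{12}^2=1/d$. The variable $\|\bar T_l\|^2=\frac1{p'}\sum_{i,i'}\bar a_i\bar a_{i'}Q_{ii'}^l$ has mean $1$ and variance $O(1/p+1/d)$. Moreover
\[
\|\bar T_l\otimes_r\bar T_l\|^2=\frac1{p'^2}\sum_{i_1,\dots,i_4}\bar a_{i_1}\bar a_{i_2}\bar a_{i_3}\bar a_{i_4}\,Q_{i_1i_2}^rQ_{i_3i_4}^rQ_{i_1i_3}^{l-r}Q_{i_2i_4}^{l-r}.
\]
Only terms whose indices are equal in pairs have non-zero mean. Those with four equal indices contribute $O(1/p)$. Each of the others has mean at most $\E Q_{12}^2$. So this expression has mean $O(1/p+1/d)$.

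Next we show that, with probability tending to one,
\begin{equation}\label{eq:inj}
\|\bar T_l\|_{\rm inj}\le C\big(p^{-1/2}+d^{(1-l)/2}\big).
\end{equation}
Bounds of this type are known, see \cite{ACS}, and we include a short proof. Fix unit vectors $\bu_1,\dots,\bu_l$ and let $\zeta_i=\bar a_i\prod_{r\le l}(\sqrt d\,\hat\bw_i^\intercal\bu_r)$. These variables are i.i.d.\ and centered. Each factor in the product is $C$-subgaussian and at most $\sqrt d$ in absolute value. Hence $\E\zeta_i^4\le C$. Bounding all but two factors by $\sqrt d$ gives $\E e^{2u|\zeta_i|}\le C$ for $0\le u\le cd^{1-l/2}$. For such $u$,
\[
\E e^{u\zeta_i}\le1+u^2\,\E\zeta_i^2e^{u|\zeta_i|}\le e^{Cu^2}.
\]
Take $u=\min(\sqrt{d/p'},cd^{1-l/2})$ in Chernoff's bound. For any fixed $K$ we get $\sum_i\zeta_i\le C_K(\sqrt{p'd}+d^{l/2})$ with probability at least $1-e^{-Kd}$. The injective norm is at most twice the maximum over a product of $l$ nets of the sphere of mesh $1/(2l)$. This product has at most $(1+4l)^{ld}$ points, so a union bound gives \eqref{eq:inj}.

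Let $\cG$ be the set on which, for all the relevant $l$ and $r$, \eqref{eq:inj} holds and both $|\|\bar T_l\|^2-1|$ and $\|\bar T_l\otimes_r\bar T_l\|$ are at most $(1/p+1/d)^{1/4}$. It is invariant under $\ba\mapsto-\ba$, has probability tending to one, and satisfies the first property.

For the second, fix $\omega\in\cG$. The function $G(\hat\bw)=\bar T_l(\omega)\cdot\hat\bw^{\otimes l}$ is odd and $l\|\bar T_l(\omega)\|_{\rm inj}$-Lipschitz on the unit sphere. By L\'evy's concentration inequality, a centered $L$-Lipschitz function of a uniform point on the sphere is $CL^2/d$-subgaussian. By \eqref{eq:inj}, $G$ is therefore $C(\frac1{pd}+d^{-l})$-subgaussian. The overlap equals $p'^{-1/2}\sum_i\bar a_i'G(\hat\bw_i')$. Conditioning on the bounded variables $\bar a_i'$ gives the claim.\qed

\end{document}
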